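\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Lfdr}{\mathrm{Lfdr}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}_0}

\begin{document}
\title{Controlling the Local False Discovery Rate in Finite Samples with Ordered Auxiliary Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When auxiliary information is available, the optimal multiple testing rule rejects the hypotheses whose covariate-adjusted local false discovery rate (Lfdr) is small. We show that this quantity can be controlled in finite samples, provided that the $m$ tests are independent and the Lfdr is monotone in the $p$-value and along a given partial order. Our first rule is an isotonic fit with no bandwidth and no sample splitting. The expected true Lfdr at its thresholds, averaged over the null hypotheses, is at most the nominal level. Our second rule controls the expectation of the largest Lfdr among all discoveries. To study power, we further assume that the null probabilities are bounded below and that the alternative $p$-values lie below a known cutoff. The first rule then has worst-case regret $o(m)$ relative to the oracle whenever any rule does, namely when the order has width $o(m)$. For a ranked list, the minimax regret under the second guarantee is of exact order $\sqrt m\log m$, and our second rule attains it. We also show that the maximum likelihood plug-in procedure with a common alternative density can have false discovery rate close to one, even when higher ranked hypotheses are more often non-null and have stronger effects.
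\end{abstract}

\noindent\textbf{Keywords:} Auxiliary information, Isotonic regression, Local false discovery rate, Minimax regret, Multiple testing, Partial order.

\section{Introduction}

The false discovery rate (FDR) \cite{bh} describes the average quality of a list of discoveries. A list with small FDR may still contain entries that are almost certainly null, because the strong entries compensate for them. The local false discovery rate (Lfdr) \cite{efron}, the posterior probability that a hypothesis is null, describes each entry separately. It also determines the optimal rejection rule \cite{sc}.

In many applications the hypotheses come with auxiliary information, such as a ranking from an earlier study. One line of research uses this information to weight or threshold the $p$-values while bounding the FDR in finite samples \cite{grw,ih,lf,lb}. These bounds concern the whole list. A second line estimates the covariate-adjusted Lfdr from a mixture model \cite{scott,deb,lt}. In particular, Cao, Chen and Zhang \cite{ccz} let the null probability increase along a ranked list and take a common decreasing density for the alternative $p$-values. They estimate both by isotonic methods and justify the plug-in procedure asymptotically, when the model is correct. This leaves open what can be guaranteed, for a given number of tests, about the true Lfdr of the reported discoveries.

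Without auxiliary information, the question was answered by Soloff, Xiang and Fithian \cite{sxf}. Their support line procedure thresholds the Grenander estimator. For independent $p$-values with a decreasing density, it controls the expected Lfdr of the least promising discovery. The idea has since been developed for frequentist models, adaptive procedures, compound $p$-values and knockoffs \cite{xsf,mx,zbi,soloff}. These guarantees concern the last rejection along a single ordering. With auxiliary information the boundary of the rejection region is an unknown curve, and the last rejection under an estimated score need not have the largest Lfdr.

In this paper we control the Lfdr along that boundary. We assume independent tests and keep one consequence of the model in \cite{ccz}: the Lfdr is monotone in the $p$-value and along the order. The order may be partial, and the alternative densities need not be equal. The regret bounds also require null probabilities bounded below and alternative densities that vanish above a known cutoff. There are three contributions. (i) We give an isotonic rule for which the expected Lfdr at the fitted thresholds, averaged over the nulls, is at most the nominal level. This holds for every order and every $m$, with no correction for the complexity of the fit. The rule has worst-case regret $o(m)$ on every sequence of orders for which this is possible. (ii) We give a rule that controls the expected largest Lfdr among the discoveries, which is the criterion of \cite{sxf}. For a ranked list we prove that the minimax regret under this constraint is of exact order $\sqrt m\log m$. The first rule has regret $O(\sqrt m\log^{3/4}m)$, so the stronger guarantee has a strictly higher price. (iii) Based on simulations, \cite{ccz} reports FDR inflation under varying alternatives only when the more likely signals are the weaker ones. We show that the maximum likelihood plug-in procedure can have FDR close to one in the opposite case too.

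Several ingredients come from earlier work. The isotonic rule maximizes an excess mass criterion, whose relation to order restricted likelihood is described in \cite{polonik}. It estimates the null mass as in \cite{storey}, and it imputes the observation under test in the spirit of \cite{vp}. Its validity rests on an envelope argument \cite{ms} that extends the leave-one-out lemma of \cite{sxf}. The second rule is closest to isotonic subgroup selection \cite{mrcs}, which selects part of a superlevel set of a monotone regression function and is minimax up to logarithmic factors for a different loss. To identify the logarithm in our problem, both the tests and the lower bound must combine evidence from about $\log m$ scales.

Section \ref{sec:setup} introduces the model and the error criteria. Sections \ref{sec:iso} and \ref{sec:max} study the two rules. Section \ref{sec:ext} treats stratified guarantees and varying alternatives, and Section \ref{sec:sum} concludes. The proofs are in the Appendix.

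\section{Covariate-adjusted multiple testing}\label{sec:setup}

\subsection{Optimal rejection rule}

Let $x_1,\dots,x_m$ be the $p$-values of $H_1,\dots,H_m$. Set $\theta_i=0$ if $H_i$ is null and $\theta_i=1$ otherwise. The auxiliary information is a fixed reflexive and transitive relation $\preceq$, where $i\preceq j$ means that $H_i$ is at least as promising as $H_j$. We call it the order. Examples are a ranked list $1\prec\cdots\prec m$, ordered groups, a tree, and the coordinatewise order on several covariates. The \emph{width} $w$ is the largest number of mutually incomparable hypotheses. By Dilworth's theorem \cite{dilworth}, the hypotheses can be partitioned into $w$ chains.

\begin{enumerate}
\item[(C1)] The pairs $(\theta_i,x_i)$ are independent and $P(\theta_i=0)=\pi_{0i}>0$. The $p$-value $x_i$ is uniform on $[0,1]$ given $\theta_i=0$, and has density $f_{1i}$ given $\theta_i=1$.
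\end{enumerate}
Write $f^i=\pi_{0i}+(1-\pi_{0i})f_{1i}$ and $\Lfdr_i(x)=\pi_{0i}/f^i(x)$ for $x>0$. We set $\Lfdr_i(0)=0$, since a zero threshold almost surely rejects nothing.
\begin{enumerate}
\item[(C2)] $\Lfdr_i(x)\le \Lfdr_j(y)$ whenever $i\preceq j$ and $x\le y$.
\end{enumerate}
The model of \cite{ccz}, with nondecreasing $\pi_{0i}$ and a common decreasing $f_1$, satisfies (C2).

Fix $q\in(0,1)$. For a possibly randomized rule $\delta=(\delta_1,\dots,\delta_m)\in\{0,1\}^m$, let ETP and EFP be the expected numbers of true and false positives. The utility of $\delta$ is
\[
U(\delta)=q\,\mathrm{ETP}-(1-q)\,\mathrm{EFP}=E\sum_{i=1}^m\delta_i\{q-\Lfdr_i(x_i)\}.
\]
It is maximized by the oracle rule $\delta_i^*=\I\{\Lfdr_i(x_i)\le q\}$. The regret is
\begin{equation}\label{eq:reg}
\Reg(\delta)=U(\delta^*)-U(\delta)=E\sum_{i=1}^m|q-\Lfdr_i(x_i)|\,\I\{\delta_i\ne\delta_i^*\}.
\end{equation}
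Both of our rules use the $p$-values above a cutoff $b\in(0,1)$ to estimate the null mass. The next condition is needed only for power.
\begin{enumerate}
\item[(C3)] For a fixed $\varepsilon\in(0,1)$ and all $i$, we have $\pi_{0i}\ge\varepsilon$ and $f_{1i}=0$ on $(b,1]$.
\end{enumerate}
Similar conditions appear in Section 3.3 of \cite{ccz}, and Remark \ref{rem:pure} relaxes the second one. Let $\cP$ be the class of models satisfying (C1)--(C3). Except in Theorem \ref{thm:plugin}, $c$ and $C$ denote positive constants that depend only on $(q,b,\varepsilon)$.

\subsection{Two forms of Lfdr control}

Suppose that $H_i$ is rejected when $x_i\le\hat\tau_i$, where $\hat\tau_i$ is computed from the other $p$-values. Then $\Lfdr_i(\hat\tau_i)$ is the largest Lfdr at which $H_i$ would be rejected. The rule controls the \emph{threshold Lfdr} on a set $S$ of hypotheses if
\begin{equation}\label{eq:avg}
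\frac{\sum_{i\in S}\pi_{0i}\,E\{\Lfdr_i(\hat\tau_i)\}}{\sum_{i\in S}\pi_{0i}}\le q.
\end{equation}
The average in (\ref{eq:avg}) runs along the boundary of the rejection region. Strong discoveries in the interior contribute no terms to it.

A rule controls the \emph{max-Lfdr} if
\begin{equation}\label{eq:max}
E\Big\{\max_{i:\,\delta_i=1}\Lfdr_i(x_i)\Big\}\le q,
\end{equation}
where the maximum of the empty set is zero. The posterior mean of a false discovery proportion is an average of Lfdr values. Hence (\ref{eq:max}) bounds by $q$ the FDR of any subset of the discoveries, even one chosen after seeing the data.

\section{Estimating the thresholds}\label{sec:iso}

\subsection{An isotonic rule}

Let $\cM=\{\tau\in[0,b]^m:\tau_i\ge\tau_j\mbox{ whenever }i\preceq j\}$, and define
\[
Q(\tau;x)=q\sum_{j=1}^m\I\{x_j\le\tau_j\}-\frac1{1-b}\sum_{j=1}^m\tau_j\I\{x_j>b\}.
\]
Under (C3), this is an unbiased estimate of the utility of the thresholds $\tau$. Rounding $\tau$ down to the grid $\{0,x_1,\dots,x_m\}$ does not decrease $Q$. Also $Q(\tau\wedge\tau';x)+Q(\tau\vee\tau';x)=Q(\tau;x)+Q(\tau';x)$. Therefore $Q$ has a coordinatewise smallest maximizer over $\cM$, which we denote by $T(x)$.

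\medskip
\noindent\textbf{Algorithm 1.} For each $i$:
\begin{enumerate}
\item Replace $x_i$ by $1$ and call the resulting vector $x^{(i)}$.
\item Set $\hat\tau_i=T_i(x^{(i)})$.
\item Reject $H_i$ if $x_i\le\hat\tau_i$.
\end{enumerate}

Computing $T$ is a maximum weight closure problem, which is solved by a minimum cut \cite{picard}. For a ranked list, one forward and one backward dynamic program over the grid give all the $\hat\tau_i$ in $O(m^2)$ operations. When all hypotheses are tied, the rule is a leave-one-out form of the adaptive support line procedure of \cite{sxf}.

\subsection{Finite-sample Lfdr control}

Every positive threshold is an observed $p$-value. More precisely,
\begin{equation}\label{eq:wit}
T_i(x)=\max\{x_j:j\succeq i,\ x_j\le T_j(x)\},
\end{equation}
because the right side defines an element of $\cM$ that lies below $T(x)$ and covers the same $p$-values. If $T_i(x)>0$, let $W_i(x)$ be the first index attaining the maximum in (\ref{eq:wit}). Otherwise put $W_i(x)=0$. We call $\hat W_i=W_i(x^{(i)})$ the \emph{witness} of $H_i$. It is the hypothesis whose $p$-value sets the threshold for $H_i$.

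Call $S$ a \emph{tail set} if $i\in S$ and $j\succeq i$ imply $j\in S$. The set of all hypotheses is a tail set.

\begin{theorem}\label{thm:valid}
Consider Algorithm 1 with any $m$ and any order, and let $S$ be a nonempty tail set.
\begin{enumerate}
\item[(a)] Let $\cH$ be a fixed set of null hypotheses. Suppose that the null $p$-values are independent of each other and of the remaining $p$-values, and that on $[0,b]$ they have densities bounded by one. The remaining $p$-values may have any joint distribution. Then
\[
\sum_{i\in S\cap\cH}P(\hat W_i\in\cH)\le q\,|S\cap\cH|.
\]
\item[(b)] Under (C1) and (C2), the bound (\ref{eq:avg}) holds.
\end{enumerate}
\end{theorem}

The fit divides the hypotheses into blocks with a common threshold, and these blocks depend on the data. The reason that no correction is needed is as follows. While a $p$-value is a witness, raising it lowers the optimal value of $Q$ at a rate equal to the estimated number of nulls it serves. A single $p$-value can change the optimal value by at most $q$. So a null $p$-value can serve a large block only over a short range of values.

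\subsection{Power analysis}

Put $\phi(n)=\sqrt n\log^{3/4}(en)$.

\begin{theorem}\label{thm:power}
(a) For any partition of the hypotheses into chains of sizes $n_1,n_2,\dots$, Algorithm 1 satisfies $\sup_{\cP}\Reg\le C\sum_k\phi(n_k)$. In particular,
\[
\sup_{\cP}\Reg\le C\sqrt{mw}\,\log^{3/4}(em/w).
\]
(b) Every rule satisfies $\sup_{\cP}\Reg\ge c\max(w,\sqrt m)$.
\end{theorem}

Thus some rule has regret $o(m)$ uniformly over $\cP$ if and only if $w=o(m)$, and in that case Algorithm 1 does. For a ranked list it is minimax up to a factor $\log^{3/4}m$, even among rules with no error guarantee.

\section{Controlling the largest Lfdr}\label{sec:max}

\subsection{A multiscale rejection rule}

By (C2), if $\Lfdr_i(x)>q$, then the Lfdr exceeds $q$ at all $(j,y)$ with $j\succeq i$ and $y\ge x$. An excess of observations in this quadrant is therefore evidence that $\Lfdr_i(x)\le q$. We collect such evidence from nested boxes.

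Let $m\ge6$ and set
\[
q'=q(1-3/m),\qquad x_*=bq^2/m^2,\qquad\kappa=q'(1-b)/8.
\]
Fix a partition into $w$ chains. We describe the construction for one chain, relabeled as $1\preceq\cdots\preceq n$. Put $K=\lfloor\log_2n\rfloor$. An \emph{anchor} is a triple $(i,l,\eta)$ with $i,l\in\{1,\dots,n\}$ and $n\eta\in\{1,1/2,1/4,\dots\}\cap[x_*,1]$. Its boxes are
\[
B_k=\{i,\dots,i+2^k-1\}\times\big(l\eta,(l+2^k)\eta\big],\qquad0\le k\le K,
\]
with $B_{-1}=\emptyset$. A \emph{weight} for the anchor is specified by numbers $\psi_0\ge\cdots\ge\psi_K$ in $\{0\}\cup\{\kappa2^{-r}:0\le r\le K\}$. It is the function $\psi(j,y)$ that equals $\psi_k$ on the part of $B_k\setminus B_{k-1}$ inside $\{1,\dots,n\}\times(0,b]$, and is zero elsewhere. Define
\[
Z_j=\psi(j,x_j)-\frac{\I\{x_j>b\}}{q'(1-b)}\int_0^b\psi(j,y)\,dy,\qquad e(\psi)=\prod_{j=1}^n(1+Z_j).
\]
Note that $|Z_j|\le1/8$. Since the sequence $\psi_k$ is monotone, each anchor has at most $\binom{2K+2}{K+1}\le4n^2$ weights. So the number $N$ of anchor--weight pairs, over all chains, is polynomial in $m$.

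\medskip
\noindent\textbf{Algorithm 2.}
\begin{enumerate}
\item Certify an anchor if $e(\psi)\ge Nm/q$ for one of its weights.
\item Reject $H_j$ if $x_j\le x_*$, or if its chain has a certified anchor $(i,l,\eta)$ with $j\le i$ and $x_j\le l\eta$.
\end{enumerate}

\begin{theorem}\label{thm:max}
For any order and $m\ge6$, Algorithm 2 satisfies (\ref{eq:max}) under (C1) and (C2). Moreover, $\sup_{\cP}\Reg\le C\sqrt{mw}\,\log m$.
\end{theorem}

\subsection{Minimax optimality}

\begin{theorem}\label{thm:lower}
Let $m\ge C$, and let $\delta$ be any rule that satisfies (\ref{eq:max}) for every model in $\cP$.
\begin{enumerate}
\item[(a)] For a ranked list, $\sup_{\cP}\Reg(\delta)\ge c\sqrt m\log m$.
\item[(b)] If the order consists of mutually incomparable chains of sizes at most $\log m$, then $\sup_{\cP}\Reg(\delta)\ge cm$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:max} and \ref{thm:lower}(a) give the exact order $\sqrt m\log m$ for a ranked list. One factor $\sqrt{\log m}$ pays for protecting the whole boundary at once. The other arises because about $\log m$ layers near the boundary can carry equal utility while jointly giving too little evidence. In part (b), if the chain sizes all tend to infinity, Algorithm 1 has regret $o(m)$. On such orders the oracle can be approached under (\ref{eq:avg}) but not under (\ref{eq:max}).

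\begin{remark}\label{rem:pure}
Suppose that $\pi_{0i}\ge\varepsilon$ is nondecreasing along the order and that there is a common decreasing $f_1$, which need not vanish above $b$. Then the upper bounds in Theorems \ref{thm:power} and \ref{thm:max} hold with the extra term $mf_1(b)$. To see this, let $\bar f\le f_1(b)$ be the average of $f_1$ on $(b,1]$. Replace $f^i$ on $(b,1]$ by the constant $\tilde\pi_{0i}=\pi_{0i}+(1-\pi_{0i})\bar f$, and take $\tilde\pi_{0i}$ as the null probability. The new model belongs to $\cP$. Neither algorithm distinguishes or rejects values above $b$, so its utility under the original model is at least its utility under the new one. The oracle utility $\sum_i\int(qf^i-\pi_{0i})_+$ exceeds its new value by at most $m\bar f$. In particular, for a ranked list with $f_1(1-)=0$, as for a Gaussian shift, both rules have regret $o(m)$ if $b\to1$ slowly.
\end{remark}

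\section{Two extensions}\label{sec:ext}

\subsection{Guarantees within strata}

An average over a long list says little about its first few entries. To localize (\ref{eq:avg}), divide the hypotheses into prespecified strata and delete all comparisons between strata. Condition (C2) still holds, and each stratum is now a tail set. Theorem \ref{thm:valid} therefore applies within every stratum. For a ranked list one may use the ranks in $[2^k,2^{k+1})$, $k=0,1,\dots$. By Theorem \ref{thm:power}(a), the regret over $\cP$ remains $O(\sqrt m\log^{3/4}m)$.

\subsection{Varying alternative distributions}

Our rules do not use a common alternative density. We now show what can happen to a procedure that does. Following \cite{ccz}, let $\hat f^i=\hat\pi_{0i}+(1-\hat\pi_{0i})\hat f_1$ maximize the likelihood over decreasing densities $\hat f_1$ and sequences $\varepsilon_1\le\hat\pi_{01}\le\cdots\le\hat\pi_{0m}\le1-\varepsilon_1$. Estimate the Lfdr by $\breve\pi_{0i}/\hat f^i(x_i)$, where $\breve\pi_{0i}\in[0,1]$ may be $\hat\pi_{0i}$, a recalibrated version of it, or simply $1$. The plug-in procedure sorts these estimates and rejects the longest initial segment whose average is at most $\alpha$.

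\begin{theorem}\label{thm:plugin}
Let $\alpha,\zeta\in(0,1)$. There is a model satisfying (C1) and (C2), with one pair $(\pi_0,f_1)$ for the first $\lfloor\gamma m\rfloor$ hypotheses and another for the rest, such that the following hold.
\begin{enumerate}
\item[(a)] The first group has the smaller null probability, and the ratio of its alternative density to that of the second group is nonincreasing.
\item[(b)] For every sufficiently small fixed $\varepsilon_1>0$, there is a $c>0$ such that the plug-in procedure makes at least $cm$ rejections with probability tending to one, and $\liminf_{m\to\infty}\mathrm{FDR}\ge1-\zeta$.
\end{enumerate}
\end{theorem}

Part (a) says that the higher ranked signals are more frequent, and are stronger in the likelihood ratio order. In the example, the likelihood learns the enrichment of the first group from moderate $p$-values. It then applies this enrichment to the smallest $p$-values, where it is far too large. The theorem concerns the global maximizer of the likelihood, not other stationary points of the EM algorithm.

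\section{Summary and discussions}\label{sec:sum}

For independent tests, monotonicity is enough to control the covariate-adjusted Lfdr in finite samples. An isotonic fit controls it on average along the boundary, for any partial order. It can also be controlled over all discoveries at once. For a ranked list, the minimax cost of doing so over $\cP$ is of order $\sqrt m\log m$.

The results have limits. We do not claim that Algorithm 1 controls the FDR, and its regret bound exceeds the lower bound for a ranked list by a factor $\log^{3/4}m$. The lower bound in Theorem \ref{thm:lower}(a) uses varying alternatives, so the rate may be smaller when a common alternative is known to hold. The constants in Algorithm 2 were chosen for the proof, and we have not studied either rule numerically. Regret bounds that scale with the number of discoveries, and guarantees for dependent tests, are natural next questions.

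\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:valid}}

Let $n_j(x)=\#\{i:x_i>b,\ W_i(x)=j\}$. It is zero when $x_j>b$.

\begin{lemma}\label{lem:env}
For any $j$ and any values of the other $p$-values, $\int_0^bn_j(x)\,dx_j\le q(1-b)$.
\end{lemma}

\begin{proof}
Write $y=x_j\in[0,b]$ and $v(y)=\max_{\tau\in\cM}Q(\tau;x)$. For $A\subseteq\{k:x_k\le b\}$, put
\[
\tau^A_i=\max\{x_k:k\in A,\ k\succeq i\},\qquad v_A(y)=q|A|-\frac1{1-b}\sum_{i:\,x_i>b}\tau_i^A.
\]
We have $Q(\tau^A;x)\ge v_A(y)$. Conversely, $Q(\tau;x)\le v_A(y)$ for $A=\{k:x_k\le\tau_k\}$. Hence $v=\max_Av_A$, and $v$ is continuous and piecewise linear.

Take $y\in(0,b)$ at which $v$ is differentiable and which differs from the other $p$-values. This excludes finitely many points. Let $A=\{k:x_k\le T_k(x)\}$. Then $v_A\le v$, with equality at $y$, so $v'(y)=v_A'(y)$. By (\ref{eq:wit}), the derivative of $\tau_i^A$ in $y$ is one if $W_i(x)=j$ and zero otherwise. Thus $v'(y)=-n_j(x)/(1-b)$, and
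\[
\int_0^bn_j(x)\,dx_j=(1-b)\{v(0)-v(b)\}.
\]
Moving $x_j$ from $0$ to $b$ changes each $Q(\tau;x)$ by at most $q$. So $v(0)-v(b)\le q$.
\end{proof}

For part (a), let $i\in\cH$. The witness $\hat W_i$ is independent of $x_i$, and $P(x_i>b)\ge1-b$. When $x_i>b$, we have $Q(\cdot\,;x)=Q(\cdot\,;x^{(i)})$ and hence $\hat W_i=W_i(x)$. If $i\in S$, its witness, when it has one, also lies in $S$. Therefore
\[
(1-b)\sum_{i\in S\cap\cH}P(\hat W_i\in\cH)\le\sum_{i\in S\cap\cH}P\{x_i>b,\ W_i(x)\in S\cap\cH\}\le\sum_{j\in S\cap\cH}E\,n_j(x).
\]
By independence, the density bound and Lemma \ref{lem:env}, each term on the right is at most $q(1-b)$.

For part (b), apply (a) given $(\theta_1,\dots,\theta_m)$ and take expectations. The witness $\hat W_i$ differs from $i$ and is a function of the other $p$-values. By (C1),
\[
\sum_{i\in S}\pi_{0i}\,P(\hat W_i\ne0,\ \theta_{\hat W_i}=0)\le q\sum_{i\in S}\pi_{0i}.
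\]
On $\{\hat W_i=j\}$, the conditional probability of $\theta_j=0$ given the $p$-values is $\Lfdr_j(x_j)=\Lfdr_j(\hat\tau_i)$. This is at least $\Lfdr_i(\hat\tau_i)$ by (C2). On $\{\hat W_i=0\}$ we have $\Lfdr_i(\hat\tau_i)=0$. This proves (\ref{eq:avg}). \qed

\subsection{Proof of Theorem \ref{thm:power}}

A subset of $[0,1]^2$ is a lower set if it is closed under decreasing either coordinate. We use the up-right matching theorem in the following form, which is equivalent to the usual one by Hall's theorem.

\begin{proposition}[\cite{ls,rt,cs}]\label{prop:ls}
Let $N_k$ and $N_k'$ be the counting measures of two independent samples of $k\ge1$ uniform points in $[0,1]^2$. Then $E\sup_L|N_k(L)-N_k'(L)|\le C_0\phi(k)$, where $L$ ranges over lower sets and $C_0$ is universal.
\end{proposition}

\begin{lemma}\label{lem:dev}
Let $y_1,\dots,y_n\in[0,1]$ be independent, with densities at most $1/\varepsilon$. Then
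\[
E\sup_{t_1\ge\cdots\ge t_n}\Big|\sum_{i=1}^n\big(\I\{y_i\le t_i\}-P(y_i\le t_i)\big)\Big|\le C\phi(n).
\]
\end{lemma}

\begin{proof}
Let $z_i=((i-u_i)/n,y_i)$, where the $u_i$ are independent uniform variables. For a finite set $Z$, put $\mathcal R(Z)=E_\xi\sup_L|\sum_{z\in Z\cap L}\xi_z|$, with independent random signs $\xi_z$. By symmetrization, the left side is at most $2E\mathcal R(\{z_i\})$. By Jensen's inequality, $\mathcal R$ does not decrease when points are added.

Let $\Pi$ be a Poisson process whose intensity is the sum of the laws of the $z_i$. Choose one point at random from each of its $n$ columns that is nonempty. The result has the law of $\{z_i\}$ with each point kept independently with probability $1-e^{-1}$. Jensen's inequality gives $(1-e^{-1})E\mathcal R(\{z_i\})\le E\mathcal R(\Pi)$. Next, $\Pi$ can be embedded in a homogeneous Poisson process of rate $n/\varepsilon$. For $k$ uniform points, centering by an independent copy and Proposition \ref{prop:ls} give $E\mathcal R\le C_0\phi(k)+\sqrt k$. Since $\phi$ is increasing and concave on $[1,\infty)$, averaging over the Poisson number $k$ completes the proof.
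\end{proof}

\noindent\emph{Part (a).} Let $u_i(t)=\int_0^t(qf^i-\pi_{0i})$. It is maximized at $\tau_i^*=\sup\{t:\Lfdr_i(t)\le q\}$, and $\tau^*\in\cM$ by (C2) and (C3). Put $r_i(t)=u_i(\tau_i^*)-u_i(t)\ge0$. Since $\hat\tau_i$ is independent of $x_i$, we have $\Reg=\sum_iE\,r_i(\hat\tau_i)$. Also $\hat\tau_i=T_i(x)$ on the event $x_i>b$, which has probability at least $\varepsilon(1-b)$. As $EQ(\tau;x)=\sum_iu_i(\tau_i)$ and $T(x)$ maximizes $Q$,
\[
\varepsilon(1-b)\Reg\le E\sum_ir_i(T_i(x))\le2E\sup_{\tau\in\cM}|Q(\tau;x)-EQ(\tau;x)|.
\]
The supremum is at most the sum of the corresponding suprema over the chains.

Consider a chain $1\preceq\cdots\preceq n$. By Abel summation and Doob's inequality, the second sum in $Q$ contributes at most $C\sqrt n$. For the first sum, let $F$ be the distribution function of $f^1$, which is continuous and strictly increasing. Conditions (C2) and (C3) give $f^i\le f^1/\varepsilon$. So $F(x_i)$ has density at most $1/\varepsilon$, and Lemma \ref{lem:dev} bounds the contribution by $C\phi(n)$. This proves the first bound. For a partition into $w$ chains, concavity gives $\sum_k\phi(n_k)\le w\phi(m/w)$.

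\medskip
\noindent\emph{Models for the lower bounds.} Put $\beta=\min\{b,q(\varepsilon^{-1}-1)/2\}$. Let $G_i:(0,\beta]\to[q-1,1]$ be nonincreasing in $x$ and along the order. Define $\rho_i=(1+G_i)/q$ on $(0,\beta]$ and $\rho_i=1$ on $(\beta,1]$. Setting $\pi_{0i}=1/\int\rho_i$ and $f^i=\pi_{0i}\rho_i$ gives a model in $\cP$. On $(0,\beta]$ it satisfies
\begin{equation}\label{eq:G}
\Lfdr_i=\frac q{1+G_i},\qquad(q-\Lfdr_i)f^i=\pi_{0i}G_i.
\end{equation}
Since $1\le\rho_i\le2/q$, any two such models satisfy
\begin{equation}\label{eq:chi}
\int_0^1\frac{(f^i-\tilde f^i)^2}{\tilde f^i}\le C\int_0^\beta(G_i-\tilde G_i)^2.
\end{equation}

\noindent\emph{Part (b).} Choose $w$ mutually incomparable hypotheses, and let $A_1,\dots,A_w$ be their classes of ties. Fix a small $a\in(0,1-q)$. On $A_k$ let $G_i\equiv\pm a|A_k|^{-1/2}$, with one fair random sign for each class, chosen independently. Let $G_i\equiv a$ if $i$ strictly precedes some $A_k$, and $G_i\equiv-a$ for all remaining $i$. These functions are monotone along the order.

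Fix all signs except that of $A_k$, and call the two resulting distributions $P_+$ and $P_-$. By (\ref{eq:chi}), their total variation distance is at most $\beta/2$ if $a$ is small. Also $P_+(x_i\le\beta)\ge\beta$. So for $i\in A_k$,
\[
P_+(x_i\le\beta,\ \delta_i=0)+P_-(x_i\le\beta,\ \delta_i=1)\ge\beta/2.
\]
Each of these errors costs at least $qa|A_k|^{-1/2}/2$ in (\ref{eq:reg}). The average regret is thus at least $c\sum_k|A_k|^{1/2}\ge cw$. The same argument with $G_i\equiv\pm am^{-1/2}$, and a single sign for all $i$, gives $c\sqrt m$. \qed

\subsection{Proof of Theorem \ref{thm:max}}

\emph{Step 1: validity.} Suppose that an anchor has $\Lfdr_i(l\eta)>q'$. By (C2), $f^j\le\pi_{0j}/q'$ on the support of each of its weights. Since $P(x_j>b)\ge\pi_{0j}(1-b)$, we get $EZ_j\le0$, and hence $Ee(\psi)\le1$. By Markov's inequality, the probability that any such anchor is certified is at most $q/m$. The probability that some $j$ has $x_j\le x_*$ and $\Lfdr_j(x_j)>q'$ is at most $mx_*/q'\le2q/m$. Outside these two events, every rejection has Lfdr at most $q'$. The left side of (\ref{eq:max}) is therefore at most $q'+3q/m=q$.

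\medskip
\noindent\emph{Step 2: anchors that are certified.} Now assume (C3), and work within one chain. Let $g(j,y)=\{q'/\Lfdr_j(y)-1\}_+$ for $y>0$, extended by zero to $j>n$ and to $y>1$. This function is nonincreasing in both arguments and vanishes for $y>b$. For an anchor, put
\[
g_k=g\big(i+2^k-1,(l+2^k)\eta\big),\qquad\mathcal I=\eta\sum_{k=0}^K4^kg_k(g_k\wedge1).
\]
Thus $g\ge g_k$ on $B_k$. Let $\psi_k/\kappa$ be $g_k\wedge1$ rounded down to a power of two, or zero if $g_k<2^{-K}$. This defines a weight with $\psi\le\kappa(g\wedge1)$. By (C3),
\[
EZ_j=\frac{\pi_{0j}}{q'}\int\psi g\,dy,\qquad EZ_j^2\le\frac{\pi_{0j}}{q'}\int\psi^2\Big\{1+g+\frac1{q'(1-b)}\Big\}dy\le\frac38EZ_j,
\]
where we used $(g\wedge1)(1+g)\le2g$.

Put $\mu=\sum_jEZ_j$. Under counting measure times Lebesgue measure, $B_k\setminus B_{k-1}$ has measure at least $\frac344^k\eta$. The terms with $g_k<2^{-K}$ add at most $2$ to $\mathcal I$. Hence $\mu\ge c(\mathcal I-2)$. Moreover $\log e(\psi)\ge\sum_j(Z_j-Z_j^2)$. This sum has independent bounded terms, mean at least $5\mu/8$ and variance at most $\mu/2$. Bernstein's inequality gives
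\[
P\{\log e(\psi)<\mu/4\}\le e^{-c\mu}.
\]
Call an anchor \emph{strong} if $\mathcal I>\Lambda=C_1\log m$. If $C_1$ is large, then with probability at least $1-1/m$ all strong anchors of all chains are certified.

Let $D$ be the set of $(j,y)$ with $y>x_*$ for which no strong anchor has $j\le i$ and $y\le l\eta$. This set is not random. Changing $q$ to $q'$ in the definition of utility changes the regret by at most $3$. The exceptional events above have probability at most $4/m$, so they contribute at most $4$ to (\ref{eq:reg}). Since $(q'-\Lfdr_j)_+f^j=\pi_{0j}g(j,\cdot)$,
\begin{equation}\label{eq:D}
\Reg\le7+\sum_{\rm chains}\int_Dg.
\end{equation}
We will bound the integral using $g\le(g\wedge1)+\sum_{r\ge0}2^r\I\{g\ge2^r\}$.

\medskip
\noindent\emph{Step 3: the bounded part.} For a given $\eta$, let cell $(i,l)$ be $\{i\}\times((l-1)\eta,l\eta]$, where $1\le i,l\le n$. The cells form fewer than $2n$ diagonals, on each of which $i-l$ is constant. On a diagonal that meets $D$, let $(i,l)$ be the first cell to do so. The anchor $(i,l,\eta)$ is not strong, so it has $\mathcal I\le\Lambda$. By monotonicity,
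\begin{equation}\label{eq:diag}
g\le g_k\mbox{ on cell }(i+t,l+t)\qquad\mbox{whenever }2^k<t\le2^{k+1}.
\end{equation}
Take $\eta=1/n$. By (\ref{eq:diag}) and the Cauchy--Schwarz inequality, this diagonal contributes to $\int_D(g\wedge1)$ at most
\[
2\eta+\eta\sum_{k=0}^K2^k(g_k\wedge1)\le2\eta+\sqrt{\eta(K+1)\Lambda}.
\]
Summing over the diagonals gives $\int_D(g\wedge1)\le C\sqrt n\log m$.

\medskip
\noindent\emph{Step 4: the unbounded part.} Let $y_r=\sup\{y:g(1,y)\ge2^r\}$, with $\sup\emptyset=0$. Then
\begin{equation}\label{eq:yr}
\sum_{r\ge0}2^ry_r\le2\int_0^1g(1,y)\,dy\le2/\varepsilon.
\end{equation}
The set $D_r=D\cap\{g\ge2^r\}$ is empty unless $y_r>x_*$. By (\ref{eq:yr}), this leaves at most $C\log m$ values of $r$. For each of them choose $\eta$ with $y_r\le n\eta<2y_r$, so that the cells cover $D_r$.

If the cell in (\ref{eq:diag}) meets $D_r$, then $g_k\ge2^r$, and so $\eta4^k2^r\le\Lambda$. Each diagonal therefore has at most $2+2\{\Lambda/(2^r\eta)\}^{1/2}$ cells that meet $D_r$. It follows that
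\[
2^r|D_r|\le8\cdot2^ry_r+4\sqrt{2n\Lambda\,2^ry_r}.
\]
By (\ref{eq:yr}) and the Cauchy--Schwarz inequality, the sum over $r$ is at most $C\sqrt n\log m$. Insert Steps 3 and 4 in (\ref{eq:D}), and note that the square roots of the chain sizes sum to at most $\sqrt{mw}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We put a prior on the models (\ref{eq:G}) and bound the average regret. The constraint (\ref{eq:max}) continues to hold after averaging over the prior.

\medskip
\noindent\emph{Part (a), Step 1: the prior.} Put
\[
s=\lceil\sqrt m\,\rceil,\quad M=\lceil m^{1/12}\rceil,\quad n=sM,\quad m'=\lfloor m/2\rfloor,\quad\eta=\beta/(2m).
\]
All functions $G$ below are constant on the cells $(i,l)=\{i\}\times((l-1)\eta,l\eta]$, $1\le l\le2m$. Write $d=i+l-m$, and let $a\in(0,1)$ be a small constant. In the base model, for $i\le m'$,
\[
G=\begin{cases}a,&d\le s,\\ as/d,&s<d\le n,\\ q-1,&d>n.\end{cases}
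\]
For $i>m'$, let $G=m^{-1/4}$ if $l\le m'$, and $G=q-1$ otherwise. We call $\{i>m',\ l\le m'\}$ the \emph{flat zone}. For large $m$, $G$ is nonincreasing in $i$ and $l$.

For $1\le u\le m'-n$, define the triangle
\[
\Delta_u=\{(i,l):i\ge u,\ l\ge m-u,\ d\le n\}.
\]
It involves only the hypotheses $u,\dots,u+n$. To \emph{activate} it means to set $G=-1/M$ on $\Delta_u$. This is the same as replacing $G$ by $\min(G,-1/M)$ on the quadrant $\{i\ge u,\ l\ge m-u\}$, so monotonicity is preserved. On an active triangle the Lfdr is at least $q(1+1/M)$.

Form $J=\lfloor m'/(3n)\rfloor$ disjoint blocks $\{o+1,\dots,o+3n\}$ within $\{1,\dots,m'\}$. Note that $J\asymp M^5$. To each block attach the $2M$ triangles with $u=o+s,o+2s,\dots,o+2n$, and the \emph{core}
\[
\{(i,l):o+n<i\le o+2n,\ s<d\le n\}.
\]
A cell of the core lies in $\Delta_u$ exactly when $i-d\le u\le i$. So the triangles of a block cover its core. Independently for each block, the prior activates nothing with probability $1/2$, and otherwise activates one of its triangles uniformly at random. The blocks involve disjoint sets of hypotheses, so their states are also independent given the data.

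\medskip
\noindent\emph{Step 2: typical blocks.} Within a block, let $P_0$ be the base distribution and $L_u$ the likelihood ratio for activating $\Delta_u$. Let $\bar L$ be the average of the $2M$ ratios. The triangle has $d+1$ cells for each $d\in\{0,\dots,n\}$. By (\ref{eq:chi}),
\[
\log E_0(1/L_u)\le C\eta\sum_{d=0}^n(d+1)\Big\{\frac{a^2s^2}{\max(d,s)^2}+\frac1{M^2}\Big\}\le C(1+a^2\log M).
\]
Fix $a$ so that $E_0(1/L_u)\le CM^{1/2}$. Markov's inequality gives
\[
P_0\big(\min_uL_u<M^{-2}\big)\le CM^{-1/2},\qquad P_0(\bar L>10)\le1/10.
\]
Let $Y$ be the sum of $q-\Lfdr_i(x_i)$ over the observations $(i,x_i)$ in the core, with the Lfdr computed under the base model. By (\ref{eq:G}),
\[
E_0Y\ge\varepsilon n\eta\sum_{d=s+1}^n\frac{as}d=:2y,\qquad y\asymp\frac{ns}m\log M.
\]
The terms of $Y$ are independent and lie in $[0,1]$, and $y\to\infty$. So $P_0(Y<y)\to0$ uniformly over the blocks.

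Call a block \emph{typical} if $\min_uL_u\ge M^{-2}$, $\bar L\le10$ and $Y\ge y$. This is a property of the data. Under the prior, the blocks are typical independently, each with probability at least $0.4$ for large $m$. With probability tending to one, there are at least $J/3$ typical blocks. In a typical block, the posterior probability that nothing is active is $1/(1+\bar L)\ge1/11$. The posterior probability of each triangle is
\[
\frac{L_u}{2M(1+\bar L)}\ge\frac1{22M^3}.
\]

\noindent\emph{Step 3: two cases.} Let $\mathcal E$ be the event that at least $J/6$ typical blocks have a rejected observation in their core.

Suppose first that $P(\mathcal E)\le1/2$. With probability at least $1/2-o(1)$, there are then at least $J/6$ typical blocks with no such rejection. Each adds at least $y/11$ to the posterior mean of the sum in (\ref{eq:reg}). The average regret is at least $cJy\ge c\sqrt m\log m$.

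Suppose next that $P(\mathcal E)>1/2$. On $\mathcal E$, the posterior probability that no rejected observation lies in an active triangle is at most
\[
\{1-1/(22M^3)\}^{J/6}\to0.
\]
So with probability at least $1/3$, the largest Lfdr among the rejections is at least $q(1+1/M)$. Let $\mathcal F$ be the event that nothing in the flat zone is rejected. Outside $\mathcal F$, the largest Lfdr is at least $q(1-m^{-1/4})$. Therefore (\ref{eq:max}) implies
\[
1\ge1+\frac1{3M}-m^{-1/4}-P(\mathcal F),
\]
and $P(\mathcal F)\ge1/(4M)$ for large $m$. The flat zone contains at least $cm$ observations, except with probability $e^{-cm}$. Missing any one of them costs at least $qm^{-1/4}/2$. The average regret is thus at least $cm^{3/4}/M\ge cm^{2/3}$, which exceeds the claimed bound.

\medskip
\noindent\emph{Part (b).} On each chain let $G_i\equiv\pm a$, with independent fair signs and a small $a\in(0,1-q)$. The likelihood ratio of one observation lies between $e^{-Ca}$ and $e^{Ca}$. So if $a$ is small, each chain has a negative sign with posterior probability at least $m^{-1/4}/2$, independently across chains.

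A set of at least $\sqrt m$ rejections meets at least $\sqrt m/\log m$ chains. With posterior probability $1-o(1)$, one of these chains is negative, and the largest Lfdr is then at least $q/(1-a)$. By (\ref{eq:max}), the rule makes fewer than $\sqrt m$ rejections with probability at least $a-o(1)$. On this event the sum in (\ref{eq:reg}) is at least $\sum_i\{q-\Lfdr_i(x_i)\}_+-\sqrt m$. The last sum has mean at least $cm$ and variance at most $m\log m$. Chebyshev's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:plugin}}

\emph{Step 1: the model.} Take $0<a_2<a_1<s<1/2$, and put $s_1=2s$ and $s_2=s$. In group $k$, let the marginal density be proportional to
\[
1+s_k\mbox{ on }(0,\omega],\qquad1+a_k\mbox{ on }(\omega,1/2],\qquad1-a_k\mbox{ on }(1/2,1].
\]
Let the null probability be the value of this density at $1$, divided by $1+s$. The reciprocal $\rho_k$ of the Lfdr then takes the three values
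\[
(1+s)\frac{1+s_k}{1-a_k},\qquad(1+s)\frac{1+a_k}{1-a_k},\qquad1+s.
\]
So (C2) holds, and the null probability $1/\int\rho_k$ is smaller in the first group. Choose $s$ small enough that every Lfdr is at least $1-\zeta$.

The ratio of the alternative densities is proportional to $(\rho_1-1)/(\rho_2-1)$. On the third interval this equals one. On the second it exceeds one and tends to one as $a_1\to0$. On the first its limit exceeds one. Hence we can fix $a_1$ so that (a) holds for all $a_2<a_1$. Put $M=2/(\alpha a_1)$. Choose $a_2$, and then $\gamma$, so small that
\begin{equation}\label{eq:choice}
\frac{(1-\gamma)a_2(1+s)}{1+a_2M}>A:=\gamma a_1+(1-\gamma)a_2.
\end{equation}

\noindent\emph{Step 2: population maximizers.} Let $f(t,x)$ be the true density at relative rank $t\in[0,1]$, and let $\varepsilon_1\le a_2$. The working densities are $g(t,x)=1+a(t)\{h(x)-1\}$. Here $a$ is nonincreasing with values in $[\varepsilon_1,1-\varepsilon_1]$, and $h\ge0$ is nonincreasing. Allow $\int h\le1$. By Helly's theorem, the set of pairs $(a,h)$ is compact for convergence in measure. Since $\varepsilon_1\le g\le1/x$, the criterion $\iint f\log g$ is continuous on this set. Every maximizer has $\int h=1$, since otherwise a constant could be added to $h$.

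We claim that for small $\omega$, every maximizer has $g>1+1/\alpha$ on a rectangle with a corner at the origin. In this step, limits are as $\omega\to0$, uniformly over $\varepsilon_1\le a_2$ and over maximizers. Let $a^0$ equal $a_1$ on $[0,\gamma]$ and $a_2$ on $(\gamma,1]$. Let $g^0$ correspond to $a^0$ and $h^0=2\,\I\{x\le1/2\}$. The Kullback--Leibler divergence $\iint f\log(f/g^0)$ tends to zero. By Pinsker's inequality, a maximizer satisfies $\|g-f\|_1\to0$ and $\|g-g^0\|_1\to0$.

Put $\lambda=2\int_0^{1/2}(h-1)\le1$. Integrating $g-g^0$ over $x\le1/2$ shows that $\bar a=\lambda a$ tends to $a^0$ in $L_1$. In particular $\lambda>0$, and we may write $g=1+\bar a(t)B(x)$ with $B=(h-1)/\lambda$.

Now move $h$ toward the uniform density on $(0,\omega]$. The derivative of the criterion must be nonpositive. As $0\le ah/g\le1$,
\[
\frac1\omega\int_0^\omega\!\!\int_0^1\frac{af}g\,dt\,dx\le\iint\frac{ahf}g\le\int a+\|f-g\|_1.
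\]
Multiply by $\lambda$. The right side becomes $A+o(1)$. If $B\le M$ on $(0,\omega]$, the left side becomes at least
\[
\{1+s-o(1)\}\int_\gamma^1\frac{\bar a}{1+\bar aM}\,dt=\frac{(1-\gamma)a_2(1+s)}{1+a_2M}+o(1),
\]
which contradicts (\ref{eq:choice}). So $B>M$ on an initial interval. Also $\bar a>a_1/2$ on an initial interval, and the claim follows. Fix such an $\omega$.

\medskip
\noindent\emph{Step 3: the sample.} Fix $\varepsilon_1$. The functions $\log g$ have the integrable envelope $\log(1/\varepsilon_1)+\log(1/x)$. Away from $x=0$, they are Lipschitz functions of the bounded monotone functions $a$ and $h$. They therefore have finite $L_1$ bracketing numbers, with brackets that are step functions of $t$. It follows that the average log likelihood converges to $\iint f\log g$ uniformly, in probability. With probability tending to one, the fitted pair thus lies in any given neighborhood of the compact set of population maximizers.

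For monotone functions, convergence in measure implies convergence at interior continuity points. So each maximizer has a neighborhood on which $g>1/\alpha$ throughout a fixed rectangle at the origin. A finite subcover gives one rectangle on which $\hat f^i(x)>1/\alpha$, with probability tending to one. With probability tending to one, it also contains at least $cm$ observations $(i/m,x_i)$. Their estimated Lfdr values are below $\alpha$, so they are all rejected. Since every true Lfdr is at least $1-\zeta$,
\[
\mathrm{FDR}\ge(1-\zeta)\,P(\mbox{at least one rejection})\to1-\zeta.
\]
This completes the proof. \qed

\end{document}
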